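# THE PRICE OF HARD GATES IN PROVER–ESTIMATOR DEBATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In prover–estimator debate, a prover decomposes a claim and bets against an estimator's forecasts for the subclaims. Springer & van Wijland (2026) construct a sound estimator in polynomial time whenever linear costs can be minimized, up to small additive error, over a level set of each gate. That problem is NP-hard even for monotone 2-CNFs. We ask whether it has to be solved, and what an approximation algorithm is worth. We add one parameter to the game, a bid–ask *spread* $\kappa$, and prove that efficient sound estimators exist at spread $\kappa$ if and only if the level-set problem has an efficient $\kappa$-approximation. The case $\kappa=1$ is a converse to their theorem. We then show that changing the protocol does not remove the cost. With unlimited computation, $\rho$-stable arguments of depth $d$ can be checked with $O(\rho^d)$ judge queries. Spread debate checks them efficiently with about $(\kappa\rho)^d$ queries, and hardness of approximation gives lower bounds for every protocol with efficient participants. For vertex-cover gates with threshold inputs and every $\rho>1$, the best base of the exponent is at least $\sqrt2\rho$ if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. It is exactly $2\rho$ if the Unique Games Conjecture also holds.

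## 1 INTRODUCTION

Debate lets a judge assess a large argument by inspecting one path through it (Irving et al., 2018). In the prover–estimator protocol of Brown-Cohen et al. (2026), a prover splits a claim into subclaims joined by a Boolean gate. An estimator publishes a joint forecast for the subclaims, and the prover picks one forecast to bet against. The protocol is sound if the estimator can make these bets unprofitable.

Springer & van Wijland (2026) showed how to do this without knowing the true answers. Their estimator rewinds the prover and repeatedly solves *signed level-set optimization*: it finds a nearly cheapest input on which the gate contradicts the prover. This is possible for weighted thresholds.

**The problem of hard gates.** For many other simple gates, this optimization is NP-hard. One might expect a better estimator to avoid it, since the estimator only has to withstand one efficient prover, who cannot solve NP-hard problems either. The following example suggests otherwise.

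**Example 1.1 (A hidden coloring).** *A graph is 3-colorable. A uniformly random color class is left unmarked, and all other vertices are marked. The subclaims are "vertex $i$ is marked." The parent claim, which is true, says that the marked vertices cover every edge.*

*The prover knows no coloring. It denies the parent and bets against any vertex whose forecast exceeds $3/4$. Each vertex is marked with probability $2/3$, so such a bet earns more than $1/12$ on average. To stand by the parent and avoid the bet, the estimator must report a distribution on vertex covers with all marginals at most $3/4$. Some cover in that report omits a quarter of the vertices. No efficient algorithm is known for finding one.*

*Now divide by $3/2$ the amount that the prover receives for its bet. The estimator can report that every vertex is marked. The prover receives $2/3$, pays back $2/3$ on average, and gains nothing.*

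### 1.1 Our Contributions: the Converse Question

> Must an estimator optimize over the gates, and what does it cost when optimization is only approximate?

1. **An Exact Characterization.** For every gate family and every $\kappa\ge1$, efficient estimators exist at spread $\kappa$ exactly when signed level-set optimization has an efficient $\kappa$-approximation. In the original game, the optimization hypothesis is needed even for small estimator circuits to *exist*.
2. **A Lower Bound for Every Protocol.** An efficient procedure that checks stable arguments with few judge queries yields an algorithm for approximating the level-set optimum. The $\rho^d$ rate of Li et al. (2026) is therefore unattainable by efficient participants in general.
3. **Tight Constants.** For monotone CNFs with clauses of size $s$, under standard assumptions, the least workable spread is $s$. With threshold inputs, the optimal base over all efficient protocols is $s\rho$, and spread debate attains it.

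## 2 Related work

**Debate with stable decompositions.** Brown-Cohen et al. (2026) obtain estimators of size exponential in the width. Springer & van Wijland (2026) obtain polynomial cost under a semantic hypothesis and an optimization hypothesis. Their hardness result drops the first hypothesis, whereas ours keep it and concern the second. We reuse their counterfactual feedback and telescoping argument.

Li et al. (2026) give a different protocol, which catches a false claim with probability $\rho^{-d}$, and prove a matching query lower bound. Their opponent solves a linear program with one constraint for each sensitive block of the gate. This is efficient at small width, but in general there are exponentially many constraints. Our auditors are computationally bounded versions of their checkers.

Table 1: Guarantees for width $w$, depth $d$ and stability $\rho$.

| | Gates | Cost in $w$ | Gap | Lower bound |
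|---|---|---|---|---|
| Brown-Cohen et al. | all | exponential | $\rho^{-(d+1)}$ | none |
| Li et al. | all | exponential-size LP | $\rho^{-d}$ | information-theoretic |
| Springer & van Wijland | optimizable | polynomial | $\rho^{-(d+1)}$ | inadmissible provers |
| This paper | $\kappa$-approximable | polynomial | $(\kappa\rho)^{-(d+1)}$ | admissible provers; all efficient protocols |

**Learning with approximation oracles.** Carr & Vempala (2002) use an approximation algorithm to decompose a scaled fractional point. Kakade et al. (2009), Hazan et al. (2018) and Garber & Massalha (2025) use such algorithms in online learning. Our positive direction adapts the separation-or-decomposition method of Hazan et al., with the potential of Blackwell (1956). The local condition it enforces resembles an expected variational inequality (Zhang et al., 2025).

**Separation and hardness amplification.** Our converse follows the principle that separation yields optimization (Grötschel et al., 1981). The general lower bound uses a direct-product argument in the style of Goldreich et al. (1995) and Canetti et al. (2005). It also uses minimax and boosting as in Impagliazzo (1995) and Trevisan et al. (2009).

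## 3 Model & Problem Formulation

### 3.1 Instances & Gate Families

We use the model of Springer & van Wijland (2026). An instance has a language $L$, an input distribution $\mu$, a depth $d\ge1$, a width $w$ and a Boolean *judge* $\mathcal O$. The input $x$ is the level-$d$ query. The prover refines each level-$k$ query into at most $w$ queries of level $k-1$, from which a public polynomial-time machine computes a gate $M$. The judge answers level-zero queries. Formally these select bits of an implicit proof. We let that proof list the names of the leaves, so a leaf can put any string to the judge.

Every query has a reference answer, determined by $x$ and the query, and the root's is $L(x)$. A *report* is a distribution on child answers with at most $w+2$ atoms and dyadic weights. The parameter $n$ bounds $w$, $d$ and the public encodings. "Polynomial" refers to $n$ and the inverse accuracy.

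A sign $\alpha\in\{-1,+1\}$ *claims* the bit $b=(1+\alpha)/2$, and sign zero is a pass. A *gate family* $\mathcal G$ is a set of pairs $(M,\alpha)$ with $\alpha\neq0$. The level set of such a pair is $F=\{z:M(z)\ne b\}$. A prover is *over* $\mathcal G$ if every gate it submits with a nonzero sign forms a pair in $\mathcal G$.

For $z\in\{0,1\}^w$, define $\chi(z)_{i,v}=\mathbf 1\{z_i=v\}$ for $i\in[w]$ and $v\in\{0,1\}$.

**Definition 3.1 ($\kappa$-Optimizer).** *A $\kappa$-optimizer for $\mathcal G$ receives $(M,\alpha)\in\mathcal G$, an accuracy $\varepsilon\in(0,1]$, and rational costs $c_{i,v}\ge0$ of total at most one. If $F\ne\emptyset$, it returns, with probability at least $2/3$, some $z\in F$ with*
$$c\cdot\chi(z)\le\kappa\min_{z'\in F}c\cdot\chi(z')+\varepsilon .$$

Up to shifting and scaling costs, a $1$-optimizer is a randomized algorithm for signed level-set optimization.

### 3.2 Game Interaction

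Fix rational constants $\kappa,\rho\ge1$ and put $r=1/(\kappa\rho)$.

**Definition 3.2 (Spread Debate).** *The prover announces $A(x)$, the estimator announces $a_d\in[0,1]$, and the verifier draws $Z^{\rm init}\sim\mathrm{Bern}(a_d)$.*

*At each level $k=d,\dots,1$, the prover announces a sign $\alpha_k$ and a refinement. The estimator reports $\pi$ and the verifier draws $Z\sim\pi$. The outcome of the level is $M(Z)$. The prover then selects a child, whose marginal under $\pi$ becomes $a_{k-1}$. At level zero the prover announces a sign, and the outcome is the judge's answer.*

*If the prover claims $b_k$ at level $k$, its premium is*
$$p_d=|a_d-b_d|,\qquad p_k=|a_k-b_k|/\kappa\quad(k<d),$$
*and its fine $f_k$ is the indicator that the outcome differs from $b_k$. After a pass, both are zero. The score is*
$$R=r^{d+1}\mathbf 1\{Z^{\rm init}=A(x)\}+\sum_{k=0}^d r^k(p_k-f_k).$$

At $\kappa=1$ we have $p_k-f_k=\alpha_k(\text{outcome}-a_k)$, which is the original game. In general, an estimator with marginal $a$ buys the subclaim at $a/\kappa$ and sells it at $1-(1-a)/\kappa$. Always $|R|\le d+2$.

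### 3.3 Semantic Assumptions

Let $\ell_k$ indicate a *lie* at level $k$, meaning a claim that differs from the reference answer. Let $z^\star$ be the vector of reference answers of the submitted children. A deterministic prover is *admissible* if, on every transcript, an internal lie implies $z^\star\in F$ and a terminal lie implies $f_0=1$. This restates signed semantic admissibility.

An estimator is *$\eta$-sound at $x$* if
$$\mathbb E R\le r^{d+1}\mathbf 1\{A(x)=L(x)\}+\eta .$$
It is *$\eta$-sound on $\mu$* if this holds on average over $x\sim\mu$.

A gate is *$\rho$-stable at $y$* if every random input $Z$ satisfies $\Pr[M(Z)\ne M(y)]\le\rho\max_i\Pr[Z_i\ne y_i]$.

### 3.4 Arbitrary Protocols

Let $\mathcal G^+$ be obtained from $\mathcal G$ by replacing each gate input with a nonconstant unweighted threshold, possibly negated, of its own group of fresh inputs.

An *argument* is a depth-$d$ tree with a claimed bit at every node. Each internal node has a gate that maps its children's claims to its own. This gate, with the sign of that claim, belongs to $\mathcal G^+$. The tree is described by a size-$n$ circuit that maps a path to these data. The argument is *$\rho$-stable* if every gate is $\rho$-stable at its children's claims.

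A judge assigns a bit to each leaf, and the *agreeing judge* assigns the claimed bits. The argument is *false* under a judge if evaluating the tree from that judge's bits contradicts the root claim.

**Definition 3.3 (Auditors).** *An auditor is a randomized circuit that reads an argument's description and queries the judge. It accepts $\rho$-stable arguments under the agreeing judge with probability at least $2/3$. It accepts false arguments with probability at most $1/3$. A base $\beta\ge1$ is achievable if there are auditors of size $\mathrm{poly}(n,2^d)$ making at most $\mathrm{poly}(n)\beta^d$ queries. Let $\beta^*(\mathcal G,\rho)$ be the infimum of the achievable bases.*

Without the size bound, base $\rho$ is achievable for every family (Li et al., 2026, Theorems 4.1–4.2). Auditors capture any protocol whose participants are efficient and learn the judge's answers only by querying it. A protocol with $J$ queries in total and normalized reward gap $\Gamma$ gives an auditor with $O(J/\Gamma)$ queries (Lemma D.1).

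## 4 Main Results

### 4.1 The Spread Equals the Approximation Ratio

**Proposition 4.1 (Completeness).** *Suppose the prover announces and claims the reference answers, its gates and the judge agree with those answers, and its gates are $\rho$-stable at $z^\star$. If it always selects a child of largest marginal error, then $\mathbb ER\ge r^{d+1}$ against every estimator.*

**Theorem 4.2 (Characterization).** *For every family $\mathcal G$ and all rational $\kappa,\rho\ge1$, the following are equivalent.*

- *(a) $\mathcal G$ has a polynomial-time $\kappa$-optimizer.*
- *(b) One randomized polynomial-time estimator, given $\eta$ and resettable access to any admissible prover over $\mathcal G$, is $\eta$-sound at every input without querying the judge.*

*The following are also equivalent.*

- *(a′) $\mathcal G$ has a $\kappa$-optimizer computed by polynomial-size circuits.*
- *(b′) For every instance, every admissible prover $A$ over $\mathcal G$ and every $\eta$, some deterministic polynomial-size $A$-oracle circuit is $\eta$-sound on $\mu$.*

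*The implications from estimators to optimizers need only depth one and a polynomial-time prover.*

The circuit in (b′) may depend arbitrarily on the judge and on $\mu$. So (b′) covers every compiler of the kind built by Springer & van Wijland, and every other training procedure with such an output.

In the other direction, their Lemma C.4 selects a good deterministic estimator from a samplable family using simulated scores, so (b) yields a compiler. Their equilibrium bound uses only the soundness and completeness inequalities, and carries over with our $r$.

### 4.2 Hardness for Every Protocol

In the problem $\mathrm{Gap}_{\mathcal G}(\theta_0,\theta_1)$, we receive $(M,\alpha)\in\mathcal G$, a point $y\notin F$ and a probability vector $c$ on $[w]$. We must decide whether
$$\min_{z\in F}\sum_i c_i\mathbf 1\{z_i\ne y_i\}$$
is at most $\theta_0$ (YES) or at least $\theta_1$ (NO).

**Theorem 4.3 (Cost of Efficient Verification).**

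1. *If $\mathcal G$ has a polynomial-size $\kappa$-optimizer, then $\beta^*(\mathcal G,\rho)\le\kappa\rho$.*
2. *If $\beta$ is achievable for $(\mathcal G,\rho)$, then $\mathrm{Gap}_{\mathcal G}(\theta_0,\theta_1)$ has polynomial-size circuits for all constants $\theta_0,\theta_1\in[0,1]$ with*
$$\theta_1>\frac1\rho+\Big(1-\frac1\rho\Big)\frac\beta\rho\,\theta_0 .$$

In particular, if $\beta^*(\mathcal G,\rho)\le\kappa\rho$ for arbitrarily large $\rho$, then the gap problem has small circuits whenever $\theta_1>\kappa\theta_0$.

### 4.3 Covering Gates

For $s\ge2$, let $\mathcal C_s$ consist of the monotone CNFs with clauses of size at most $s$, at both signs. Their satisfying assignments are hypergraph vertex covers.

For every $\varepsilon>0$, it is NP-hard to tell whether a weighted $s$-uniform hypergraph has a cover of relative weight at most $1/h_s+\varepsilon$ or only covers of relative weight at least $1-\varepsilon$. This holds with $h_2=\sqrt2$ (Khot et al., 2023) and with $h_s=s-1$ for $s\ge3$ (Dinur et al., 2005). Under the Unique Games Conjecture it holds with $h_s=s$ (Khot & Regev, 2008). Recent preprints obtain ratio $s$ without the conjecture for $s=2$ (OpenAI, 2026) and $s\ge4$ (Karthik & Minzer, 2026). We do not rely on them.

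**Corollary 4.4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*

1. *$\mathcal C_s$ has polynomial-time estimators at spread $s$, and (b′) fails at every spread below $h_s$.*
2. *For every $\rho>1$, we have $h_s\rho\le\beta^*(\mathcal C_s,\rho)\le s\rho$. For unbounded clause size, no base is achievable.*
3. *In the original game over $\mathcal C_2^+$, no compiler has polynomial construction and evaluation costs of degree independent of $\rho$. This holds even for point-mass inputs and estimators that query the judge.*

*Under the nonuniform Exponential Time Hypothesis, estimators as in (b′) for the original game over $\mathcal C_2$ cannot have size $2^{o(w)}\mathrm{poly}(n,1/\eta)$.*

The last statement shows that the exponential width dependence of Brown-Cohen et al. (2026) is necessary.

## 5 Proof Architecture & Technical Overview

### 5.1 From Optimizers to Estimators

The estimator keeps a fractional guess $u$ for the true child answers. An optimizer yields either a report whose premiums are nearly dominated by $u$, or a direction that moves $u$ toward every possible truth. In the first case we show the report to the prover and update $u$ using its bets. A squared-distance potential bounds the prover's average profit, and these local bounds telescope (Appendix B).

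### 5.2 From Estimators to Optimizers

We take the true child answers to be an unknown optimal solution. It is tempting to use a prover that challenges a random coordinate drawn from the cost vector. But the prover is deterministic and resettable, so the estimator can try reports until it likes the coordinate.

Our prover instead holds a guess $u$ and challenges any premium noticeably above it. If the estimator avoids a challenge, its report contains a solution of cost at most about $\kappa\,c\cdot u$. If it allows a challenge, soundness says that $u$ is too low at that coordinate on average. Each outcome therefore gives a good solution or moves $u$ toward the optimum (Appendix C).

### 5.3 From Auditors to Approximation

We stack independent gap instances, one per level. NO instances give a stable argument, which the auditor must accept. With YES instances, the judge can falsify the argument on a product set of leaves. The auditor must either tell the two kinds of instance apart or find such a leaf. By a direct-product argument, finding one means that it can predict a coordinate of a hidden solution.

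One such prediction may be useless, because some coordinates can be obvious. We therefore replace each coordinate already predicted by a threshold of fresh inputs, which dilutes its value to the auditor. The guess $u$ has small total cost, so the dilution preserves stability on NO instances. The auditor must then keep supplying new information, until it exposes the instance (Appendix D).

## 6 Discussion & Implications

Stability determines the cost of verification when computation is free. For efficient participants, the approximability of the gates matters as well. Spread debate lets a designer use any gate with a known approximation algorithm and pay its ratio once per level.

Our results have three limits. Theorem 4.2 concerns estimators that do not consult the judge during a debate, as in the earlier constructions. For estimators that do, we give lower bounds but no exact characterization at a fixed $\rho$. Finally, the two parts of Theorem 4.3 are not a full equivalence: the second is nonuniform, uses threshold inputs, and approximates the optimal value without finding a solution.

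## 7 AI USE DISCLOSURE

An AI model produced this paper, including its proofs. They have not been checked by a human or a proof assistant.

## A Conventions

A vector-valued function of $z$ extends to reports by taking expectations. We write $\mathrm{clip}$ for coordinatewise truncation to $[0,1]$. For $u,v$ in the unit cube and any vector $G$,
$$\|\mathrm{clip}(u-\gamma G)-v\|_2^2\le\|u-v\|_2^2-2\gamma\,G\cdot(u-v)+\gamma^2\|G\|_2^2. \tag{1}$$

**Lemma A.1 (Short lists; Lipton & Young, 1994).** *Consider a finite game with payoffs in $[-H,H]$ and opponent strategy set $X$. Suppose every distribution on $X$ has a response with expected payoff at least $v$. Then some list of $O(H^2\zeta^{-2}\log(2|X|))$ responses has average payoff at least $v-\zeta$ against every $x\in X$.*

*Proof.* Sample from a minimax mixture, and apply Hoeffding's inequality and a union bound. □

## B From optimizers to estimators

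### B.1 Completeness

*Proof of Proposition 4.1.* Given the level-$k$ report, the largest marginal error equals $\kappa p_{k-1}$. Stability gives $\mathbb Ef_k\le\rho\kappa\,\mathbb Ep_{k-1}$, so $r^k\mathbb Ef_k\le r^{k-1}\mathbb Ep_{k-1}$. Also $f_0=0$. Hence $\mathbb ER\ge\mathbb E[r^{d+1}(1-p_d)+r^dp_d]\ge r^{d+1}$. □

### B.2 Decomposition or separation

Fix a history just before a report. Let $F$ be the current level set, with $F=\emptyset$ after a pass. In dimension $N=2w+1$, define
$$\phi(z)=\big(\mathbf 1\{z\notin F\},\ \chi(z)\big),\qquad \psi(z)=\big(\mathbf 1\{z\notin F\},\ \chi(z)/\kappa\big).$$
For now, assume that every optimizer call meets its guarantee.

**Lemma B.1.** *Given rational $u\in[0,1]^N$ and $\sigma\in(0,1/2]$, one can find in polynomial time either*

- *a report $\pi$ with $\psi(\pi)\le u+4\sigma\mathbf 1$, or*
- *a vector $\lambda\ge0$ with $\|\lambda\|_1\le1$, whose entries are multiples of $\sigma/(2N)$, such that $\lambda\cdot(\phi(z)-u)\ge\sigma/2$ for all $z\in\{0,1\}^w$.*

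*Proof.* First, given a probability vector $\lambda=(\lambda_0,c)$, we can find $\hat z$ with
$$\lambda\cdot\psi(\hat z)\le\lambda\cdot\phi(z)+\sigma\quad\text{for all }z. \tag{2}$$
The unconstrained minimizer of $c\cdot\chi$ satisfies (2) for all $z\notin F$. If $F\neq\emptyset$, the optimizer's answer at accuracy $\sigma$ satisfies it for all $z\in F$. Take the candidate with smaller $\lambda\cdot\psi$.

Put $\Sigma_0=0$ and run $J=\lceil4N/\sigma^2\rceil$ steps. At step $j$, let $\lambda$ be the positive part $(\Sigma_{j-1})_+$ normalized to sum to one, or the uniform vector if that part is zero. Compute $\hat z_j$ as in (2).

If $\lambda\cdot\psi(\hat z_j)>\lambda\cdot u+2\sigma$, then $\lambda\cdot(\phi(z)-u)>\sigma$ for all $z$. Round $\lambda$ down to multiples of $\sigma/(2N)$, which loses at most $\sigma/2$, and return it.

Otherwise put $X_j=\psi(\hat z_j)-u-2\sigma\mathbf 1\in[-2,1]^N$ and $\Sigma_j=\Sigma_{j-1}+X_j$. Since $(\Sigma_{j-1})_+\cdot X_j\le0$,
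$$\|(\Sigma_j)_+\|_2^2\le\|(\Sigma_{j-1})_++X_j\|_2^2\le\|(\Sigma_{j-1})_+\|_2^2+4N .$$
If all steps complete, every coordinate of $\Sigma_J/J$ is at most $\sqrt{4N/J}\le\sigma$. The uniform distribution on the $\hat z_j$ then has $\psi\le u+3\sigma\mathbf 1$.

The map $\psi$ is affine in $(z,\mathbf 1\{z\notin F\})\in\{0,1\}^{w+1}$. Constructive Carathéodory reduction leaves $w+2$ atoms with the same mean, in polynomial bit complexity (Springer & van Wijland, 2026, Lemma B.4). Rounding their weights to a fixed dyadic grid of spacing at most $\sigma/(w+2)$ adds at most $\sigma$ per coordinate. □

### B.3 The local bound

**Lemma B.2.** *Let $\pi\mapsto D(\pi)\ge0$ be any map with $\|D(\pi)\|_1\le2$ whose values have a common denominator of polynomial length. Given $\delta\in(0,1]$ and access to $D$, one can compute in polynomial time reports $\pi_1,\dots,\pi_T$ with*
$$\frac1T\sum_{t=1}^T D(\pi_t)\cdot\big(\psi(\pi_t)-\phi(z)\big)\le\delta\quad\text{for all }z .$$

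*Proof.* Put $\sigma=\delta/10$ and $\gamma=\sigma/2$. Let $T$ be the least power of two that is at least $N/\sigma^2$. Start at $u=0$ and apply Lemma B.1 repeatedly. On receiving $\lambda$, replace $u$ by $\mathrm{clip}(u+\gamma\lambda)$. On receiving $\pi$, record it and replace $u$ by $\mathrm{clip}(u-\gamma D(\pi))$. Stop after $T$ reports. All iterates lie on one grid of polynomial bit length.

Fix $z$ and let $\Phi=\|u-\phi(z)\|_2^2$, which is initially at most $N$. By (1), a step of the first kind lowers $\Phi$ by at least $\gamma\sigma-\gamma^2=\gamma^2$. A step of the second kind changes it by at most
$$-2\gamma D(\pi)\cdot(u-\phi(z))+4\gamma^2\le5\gamma .$$
So there are at most $(N+5\gamma T)/\gamma^2$ steps of the first kind. Let $u_t$ be the iterate that produced $\pi_t$. Summing the changes gives
$$\frac1T\sum_tD(\pi_t)\cdot(u_t-\phi(z))\le\frac N{2\gamma T}+2\gamma\le2\sigma .$$
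Replacing $u_t$ by $\psi(\pi_t)\le u_t+4\sigma\mathbf 1$ adds at most $8\sigma$. □

### B.4 Telescoping the score

*Proof of (a)⇒(b) and (a′)⇒(b′).* Put $\delta=\eta/(2d+2)$. On every execution,
$$R=\Big[r^{d+1}\mathbf 1\{Z^{\rm init}=A(x)\}+r^d(p_d-\ell_d)\Big]+\sum_{k=1}^dr^{k-1}\Big[r(\ell_k-f_k)+p_{k-1}-\ell_{k-1}\Big]+(\ell_0-f_0). \tag{3}$$
The last term is nonpositive by admissibility.

*Internal levels.* Fix the history before the level-$k$ report. Let $D(\pi)$ have first coordinate $r$. Let its $(i,v)$ coordinate be the probability, over $Z\sim\pi$, that the prover selects child $i$ and claims $1-v$. One reset per atom computes this vector exactly.

On that event, $p_{k-1}=\psi(\pi)_{i,v}$ and $\ell_{k-1}=\phi(z^\star)_{i,v}$. Admissibility gives $\ell_k-f_k\le\mathbf 1\{Z\notin F\}-\mathbf 1\{z^\star\notin F\}$. So under report $\pi$, the $k$th bracket of the sum has expectation at most $D(\pi)\cdot(\psi(\pi)-\phi(z^\star))$. The estimator publishes a uniformly random report from Lemma B.2, which makes this at most $\delta$.

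*The root.* Here $p_d-\ell_d=\alpha_d(L(x)-a_d)$. For root forecast $a$, the first bracket of (3) therefore has expectation
$$r^{d+1}\mathbf 1\{A(x)=L(x)\}+r^d\Lambda(a)(a-L(x)),\qquad \Lambda(a)=r(2A(x)-1)-\mathbb E[\alpha_d\mid a].$$
Two resets compute $\Lambda(a)\in[-2,2]$. If $\Lambda(0)\ge0$, announce $0$. Otherwise, if $\Lambda(1)\le0$, announce $1$. In both cases the extra term is nonpositive.

In the remaining case, take a dyadic grid of spacing $\tau\le\delta/6$. Binary search finds adjacent points with $\Lambda(a^-)<0\le\Lambda(a^+)$. Mix them so that $\mathbb E\Lambda(a)=0$. Then $\mathbb E[\Lambda(a)(a-L(x))]=\mathbb E[\Lambda(a)(a-a^-)]\le2\tau$. Rounding the mixing probability to the grid adds at most $4\tau$.

The total excess in (3) is at most $(d+1)\delta=\eta/2$.

To handle optimizer failures, repeat each call, keep the cheapest feasible answer, and clock all loops. Logarithmically many repetitions make every call in a debate valid except with probability $\eta/(4d+8)$. This changes $\mathbb ER$ by at most $\eta/2$, which proves (b). With a circuit optimizer, the same construction is a randomized circuit. Fixing its coins by averaging over $\mu$ proves (b′). □

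## C From estimators to optimizers

### C.1 The instance and the prover

Fix a width, a bound on the length of $(M,\alpha,c)$, and a target accuracy $\varepsilon$. Put
$$\sigma=\frac{\varepsilon}{6\kappa},\qquad\Delta=r^2\sigma,\qquad\eta=\frac\Delta4,\qquad\gamma=\frac1{\lceil2/\Delta\rceil}.$$
Let $X$ be the set of tuples $x=(M,\alpha,c,u)$ in which $(M,\alpha,c)$ is an optimizer input with $F\ne\emptyset$ and $u\in[0,1]^{2w}$. We require the entries of $u$ to be multiples of $\gamma/C$, where $C$ is the common denominator of $c$. Thus $\log|X|$ is polynomial.

Let $z^\star$ be the lexicographically first minimizer of $c\cdot\chi$ on $F$. Write $\chi^\star=\chi(z^\star)$ and $\mathrm{OPT}=c\cdot\chi^\star$. These do not depend on $u$.

The debate has depth one. The root has gate $M$ and leaves $(x,i)$, on which the judge and the reference answers equal $z_i^\star$. Put $L(x)=M(z^\star)=1-b$, where $b$ is the bit claimed by $\alpha$. Every prover using this refinement is admissible.

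Our prover announces the wrong answer $b$. If $|a_1-b|<1-\sigma$, it passes at both levels. Otherwise it uses sign $\alpha$ at the root and looks for the first pair $(i,v)$ with
$$\chi(\pi)_{i,v}>\kappa(u_{i,v}+2\sigma).$$
If there is one, it *challenges* that pair by selecting child $i$ and claiming $1-v$. If not, it selects child one and passes. The prover runs in polynomial time and never uses $z^\star$.

Call a run *good* if the prover bets at the root, makes no challenge, and $\pi(F)\ge1-2\sigma$. Let $E$ be the unit vector of the challenged pair, or zero if there is none.

**Lemma C.1.** *If the estimator is $\eta$-sound at $x$, then*
$$\mathbb E[E]\cdot(u-\chi^\star)\le\eta-\Delta+2\sigma\Pr[\text{good}].$$

*Proof.* We bound the conditional expected score in four cases.

- After a pass at the root, it is $r^2(1-|a_1-b|)\ge\Delta$.
- After a challenge to $(i,v)$, it is at least $-r\sigma+(u_{i,v}+2\sigma)-\chi^\star_{i,v}\ge\Delta+E\cdot(u-\chi^\star)$.
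- After a root bet with no challenge and $\pi(F)<1-2\sigma$, it is at least $r(1-\sigma-\pi(F))\ge\Delta$.
- On a good run, it is at least $-\sigma\ge\Delta-2\sigma$.

Since $A(x)\ne L(x)$, soundness says that $\mathbb ER\le\eta$. Averaging the four bounds proves the claim. □

### C.2 The extraction algorithm

*Proof of (b)⇒(a) and (b′)⇒(a′).* Suppose first that we have an estimator that is $\eta$-sound at every $x\in X$. Start at $u=0$ and perform $T=\lceil3(w+1)/(\gamma\Delta)\rceil$ steps. At each step, run the debate on $(M,\alpha,c,u)$ with fresh coins, stopping before the judge is called. Then update
$$u\leftarrow\mathrm{clip}\big(u+\gamma E-\gamma\mathbf 1\{\text{good}\}\,c\big).$$
Finally, output the cheapest element of $F$ seen as an atom of any report.

Call a step *successful* if it is good and $c\cdot u\le\mathrm{OPT}+2\sigma$ before the update. At such a step, let $z$ be the cheapest atom in $F$. Then
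$$\pi(F)\,c\cdot\chi(z)\le c\cdot\chi(\pi)\le\kappa(c\cdot u+2\sigma)\le\kappa(\mathrm{OPT}+4\sigma).$$
Since $c\cdot\chi(z)\le1$ and $\pi(F)\ge1-2\sigma$, we get $c\cdot\chi(z)\le\kappa\,\mathrm{OPT}+6\kappa\sigma=\kappa\,\mathrm{OPT}+\varepsilon$.

It remains to show that a success is likely. Let $\Phi=\|u-\chi^\star\|_2^2$, which is initially $w$. By (1) and Lemma C.1, its conditional expected change in one step is at most
$$2\gamma\Big(\eta-\Delta+\Pr[\text{good}]\,(2\sigma+\mathrm{OPT}-c\cdot u)\Big)+\gamma^2\ \le\ -\gamma\Delta+4\gamma\Pr[\text{success}].$$
Let $t^*$ be the first successful step. Summing up to step $\min(t^*,T)$ gives
$$0\le w-\gamma\Delta\,\mathbb E\min(t^*,T)+4\gamma .$$
Since $4\gamma\le1$, it follows that $\Pr[t^*>T]\le1/3$. This proves (b)⇒(a).

Now assume (b′). For every distribution on $X$, some polynomial-size estimator holds this same prover to expected score $\eta/2$. Apply Lemma A.1 with payoff $-\mathbb ER$ and $\zeta=\eta/2$. It gives a polynomial-length list of estimators whose uniform mixture is $\eta$-sound at every $x\in X$. Hardwire the list, inline the prover, and run the algorithm above. The resulting optimizer has size polynomial in the estimator size, the input length and $1/\varepsilon$. □

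## D Auditors

### D.1 Protocols give auditors

**Lemma D.1.** *Consider a protocol on arguments with scores in $[-1,1]$. Suppose a complete run, including any training, is computed by a randomized circuit of size $\mathrm{poly}(n,2^d)$ with at most $J$ judge queries. Suppose the expected score is at least $v+\Gamma$ on $\rho$-stable arguments under the agreeing judge, and at most $v$ on false arguments, where $1/\Gamma\le\mathrm{poly}(n,2^d)$. Then there is an auditor of size $\mathrm{poly}(n,2^d)$ making $O(J/\Gamma)$ queries.*

*Proof.* The auditor can simulate the agreeing judge without queries. It estimates the expected score $v_0$ under that judge to within $\Gamma/4$, with probability at least $2/3$, and rejects if the estimate is below $v+3\Gamma/4$. It then simulates $\lceil8/\Gamma\rceil$ further runs and checks their queries against the real judge. It accepts if all answers agree.

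Stable arguments under the agreeing judge are accepted whenever the estimate is accurate. Now let the argument be false. If $v_0<v+\Gamma/2$, an accurate estimate causes rejection. Otherwise, note that runs under the two judges coincide until a query on which they disagree. Such a query must then occur with probability at least $\Gamma/4$ per run, and all runs miss it with probability at most $e^{-2}$. □

*Proof of Theorem 4.3(1).* A $\kappa$-optimizer for $\mathcal G$ extends to $\mathcal G^+$. For each group and each bit $v$, sorting finds the cheapest assignment that feeds $v$ into the gate. These minimum costs total at most two, so we halve them and call the optimizer at accuracy $\varepsilon/2$.

Run spread debate with the prover that follows the argument and selects the child whose marginal is farthest from its claim. Take the reference answers to be the tree's values under the judge, which makes this prover admissible. Use the estimator of Appendix B with $\eta=r^{d+1}/2$. By Proposition 4.1, Lemma D.1 applies to $R/(d+2)$ with $J=1$ and $\Gamma=r^{d+1}/(2d+4)$. □

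### D.2 Diluted gates

We turn to Theorem 4.3(2). Choose rational constants $\beta<\beta_1<\beta_2<\beta_3$ and $\theta>\theta_0$ such that
$$\theta_1>\frac1\rho+\Big(1-\frac1\rho\Big)\frac{\beta_3}\rho\,\theta. \tag{4}$$
Put $\Delta=1/\beta_2-1/\beta_3$. Let $\gamma\le\min(\theta-\theta_0,\Delta/2)$ be the reciprocal of an integer. We build one circuit for each sign, so fix $\alpha$ and its claimed bit $b$. Fix also an input length $n$ at which both YES and NO instances exist.

A *state* $\xi$ consists of an instance $(M,\alpha,y,c)$ and a vector $u\in[0,1]^w$ with entries in $\gamma\mathbb Z$ and $c\cdot u\le\theta$. It is YES or NO according to its instance. There are $2^{\mathrm{poly}(n)}$ states. Put
$$q_i=\frac1{\max(1,\beta_3u_i)},\qquad\text{so that}\qquad q_iu_i\le\frac1{\beta_3}. \tag{5}$$
The $q_i$ take constantly many rational values. Let $K$ be a common denominator.

The gate $M_\xi$ has $w$ groups of $K$ inputs. It flips bit $i$ of $y$ if at least $q_iK$ inputs of group $i$ differ from $b$, and applies $M$ to the result. Then $(M_\xi,\alpha)\in\mathcal G^+$, and $M_\xi$ maps the all-$b$ vector to $b$.

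**Lemma D.2.** *For a NO state, $M_\xi$ is $\rho$-stable at the all-$b$ vector.*

*Proof.* Take a random input in which each coordinate differs from $b$ with probability at most $e$, and the output differs from $b$ with probability $\lambda$. By Markov's inequality, bit $i$ is flipped with probability at most $e/q_i$. Whenever the output changes, the flipped bits have weight at least $\theta_1$. Hence
$$\theta_1\lambda\le\sum_ic_i\min(\lambda,e/q_i).$$
If $\lambda>\rho e$, this gives
$$\theta_1\le\sum_ic_i\min\big(1,\max(1/\rho,\ \beta_3u_i/\rho)\big).$$
For $t\ge0$ we have $\min(1,\max(1/\rho,t))\le1/\rho+(1-1/\rho)t$. Together with $c\cdot u\le\theta$, this contradicts (4). □

For a YES instance, fix a set $S$ with $c(S)\le\theta_0$ such that flipping $S$ moves $y$ into $F$. This choice does not depend on $u$. For a YES state, form a random set $W$ of inputs of $M_\xi$ by taking a uniform $q_iK$-subset of group $i$ for each $i\in S$. Flipping exactly $W$ changes the output of $M_\xi$. A given input of group $i$ lies in $W$ with probability
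$$U(\xi,i):=q_i\mathbf 1\{i\in S\}.$$

### D.3 Distinguishing or predicting

Given states $\xi_1,\dots,\xi_d$, form the argument that claims $b$ everywhere and uses $M_{\xi_j}$ at every node at distance $j-1$ from the root. Its description is efficiently computable and has size $\mathrm{poly}(n,d)$. Since $\beta<\beta_1$, we can fix $d=O(\log n)$ so that the auditor makes at most $\beta_1^d/4$ queries. Its size is then polynomial in $n$.

**Lemma D.3.** *For all distributions $\mathcal Y$ on YES states and $\mathcal N$ on NO states, one of the following exists as a deterministic circuit, of size bounded by a fixed polynomial:*

- *a Boolean test $\mathsf T$ with $\mathbb E_{\mathcal Y}\mathsf T-\mathbb E_{\mathcal N}\mathsf T\ge1/(12d)$;*
- *a predictor $\mathsf P$, which outputs a coordinate, with $\mathbb E_{\xi\sim\mathcal Y}\,U(\xi,\mathsf P(\xi))\ge1/\beta_2$.*

*Proof.* Run the auditor with the agreeing judge. By Lemma D.2, it accepts with probability at least $2/3$ on states drawn from $\mathcal N^d$. Suppose it accepts with probability below $7/12$ on $\mathcal Y^d$. Switching the states from $\mathcal N$ to $\mathcal Y$ one at a time, some switch raises the rejection probability by at least $1/(12d)$. Fixing the other states and the coins gives a test.

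Otherwise draw the states from $\mathcal Y^d$, and draw their sets $W_1,\dots,W_d$ independently. Consider the judge that contradicts exactly the leaves in $W_1\times\dots\times W_d$. By upward induction, a node changes value exactly when every step of its path lies in the corresponding $W_j$. So the argument is false, and it is accepted with probability at most $1/3$.

The run with the agreeing judge therefore queries a leaf in this product with probability at least $7/12-1/3=1/4$. Fix the best coins and the best query index. We obtain a deterministic circuit that maps $d$ states to a path and is correct at all $d$ positions with probability at least $\beta_1^{-d}$. Here position $j$ is *correct* if it lies in $W_j$.

Let $j\ge1$ be least such that, for some hardwiring of the first $d-j$ YES states, the last $j$ positions are all correct with probability at least $\beta_1^{-j}$. Use that hardwiring. Write $\xi$ for the first remaining state, and $\omega$ for the other $j-1$ states together with their sets $W$. Let $I(\xi,\omega)$ be the group named at the position of $\xi$. Let $V(\xi,\omega)$ indicate that the last $j-1$ positions are correct. Both are efficiently computable from $(\xi,\omega)$. The set $W$ of $\xi$ is independent of $\omega$ given $\xi$, so
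$$\mathbb E_{\xi,\omega}\big[V(\xi,\omega)\,U(\xi,I(\xi,\omega))\big]\ge\beta_1^{-j}.$$
Moreover $\mathbb E_\omega V(\xi,\omega)\le\beta_1^{-(j-1)}$ for every YES state $\xi$. This is trivial for $j=1$, and otherwise follows from minimality.

By Hoeffding's inequality and a union bound over states, some list of $\mathrm{poly}(n)/\zeta^2$ samples $\omega$ satisfies all these inequalities up to additive error $\zeta$. Hardwire the list in a uniformly random order. On input $\xi$, output $I(\xi,\omega)$ for the first $\omega$ with $V(\xi,\omega)=1$, or coordinate one if there is none. The chosen $\omega$ is uniform among those with $V=1$, so the expected value of $U$ is at least
$$\frac{\beta_1^{-j}-\zeta}{\beta_1^{-(j-1)}+\zeta}.$$
This is at least $1/\beta_2$ when $\zeta$ is a small constant multiple of $\beta_1^{-d}$, which is inverse polynomial. Fixing the best order gives the predictor. □

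### D.4 Deciding the gap problem

*Proof of Theorem 4.3(2).* For a YES state $\xi$ and $i=\mathsf P(\xi)$, define
$$\mathrm{gain}(\mathsf P,\xi)=q_i\big(\mathbf 1\{i\in S\}-u_i\big).$$
We also allow a predictor that abstains, with gain zero. By (5), a predictor from Lemma D.3 has expected gain at least $\Delta$.

Consider the game in which we choose a pair $(\mathsf T,\mathsf P)$, and the opponent chooses a YES state $\xi$ and a NO state $\xi'$. Our payoff is
$$12d\big(\mathsf T(\xi)-\mathsf T(\xi')\big)+\mathrm{gain}(\mathsf P,\xi).$$
Against any mixed strategy, apply Lemma D.3 to its two marginals. Pair a test with the abstaining predictor, or a predictor with the zero test. Either response earns at least $\Delta$.

By Lemma A.1, some polynomial-length list earns at least $\Delta/2$ on average against every pair $(\xi,\xi')$. Let $\overline{\mathsf T}$ be the average of its tests. Hardwire the list and the maximum $t_0$ of $\overline{\mathsf T}$ over NO states. Then
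$$\text{every YES state with }\overline{\mathsf T}(\xi)\le t_0\text{ has average gain at least }\Delta/2. \tag{6}$$

Given an instance, start at $u=0$ and repeat the following, clipping after each update.

1. If $c\cdot u>\theta$, draw $i\sim c$ and decrease $u_i$ by $\gamma$.
2. Otherwise $u$ defines a state $\xi$. If $\overline{\mathsf T}(\xi)>t_0$, output YES.
3. Otherwise draw $\mathsf P$ from the list. Unless it abstains, put $i=\mathsf P(\xi)$ and increase $u_i$ by $\gamma$ with probability $q_i$.

By the definition of $t_0$, a NO instance never produces YES. On a YES instance, let $\Phi=\|u-\mathbf 1_S\|_2^2\le w$. By (1), the first kind of update changes $\Phi$ in expectation by at most $-2\gamma(\theta-\theta_0)+\gamma^2\le-\gamma^2$. By (1) and (6), the other kind changes it by at most $-\gamma\Delta+\gamma^2\le-\gamma^2$.

The expected number of updates is therefore at most $w/\gamma^2$. Output NO if there are more than $4w/\gamma^2$ of them. This errs with probability at most $1/4$, and sampling with polynomially many fair bits adds negligible error. Amplifying and fixing the coins gives a deterministic polynomial-size circuit. □

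## E Covering gates

*Proof of Corollary 4.4.* At sign $+1$, the level set consists of the assignments that falsify some clause. Trying each clause optimizes exactly. At sign $-1$, set $z_i=1$ whenever $c_{i,1}\le c_{i,0}$. What remains is hypergraph vertex cover with weights $c_{i,1}-c_{i,0}$, which has an $s$-approximation (Bar-Yehuda & Even, 1981). So $\mathcal C_s$ has an $s$-optimizer, and Theorems 4.2 and 4.3(1) give the upper bounds.

*Part 1.* If (b′) held at a spread $\kappa<h_s$, Theorem 4.2 would give a polynomial-size $\kappa$-optimizer. That optimizer decides the NP-hard gap problem for small enough $\varepsilon$.

*Part 2.* The hard problem is a case of $\mathrm{Gap}_{\mathcal C_s}(1/h_s+\varepsilon,1-\varepsilon)$, with sign $-1$ and $y=0$. If $\rho>1$ and $\beta<h_s\rho$, then
$$\frac1\rho+\Big(1-\frac1\rho\Big)\frac\beta{\rho h_s}<1 .$$
For small $\varepsilon$, Theorem 4.3(2) therefore rules out base $\beta$. Letting $s$ grow handles unbounded clause size.

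*Part 3.* Suppose such a compiler has costs of degree $C$. Run it on the argument-following prover of Section D.1, with a point-mass input, slack $\eta=\rho^{-(d+1)}/4$ and failure probability $\eta/(d+2)$. Then play one debate, clocking the output and replacing illegal reports by a default.

The expected score is at most $2\eta$ on false arguments. It is at least $4\eta$ on stable arguments under the agreeing judge. The whole procedure has cost $\mathrm{poly}(n)\rho^{Cd}$, which also bounds its judge queries. By Lemma D.1, base $\rho^{C+1}$ is achievable. This contradicts Part 2 once $1<\rho<2^{1/(2C)}$.

*Width.* Take $\kappa=1$, costs $c_{i,1}=1/w$ and $c_{i,0}=0$, and $\varepsilon=1/(2w)$. Appendix C turns estimators of size $2^{o(w)}\mathrm{poly}(n,1/\eta)$ into circuits of size $2^{o(w)}$ for minimum vertex cover on $w$ vertices. By the reductions of Impagliazzo et al. (2001), 3-SAT would then have circuits of subexponential size. □
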